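\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{remark}{\textbf{Remark}}
\newcommand{\T}{\mathbb T}
\newcommand{\Pa}{\mathbb P}
\newcommand{\K}{\mathbb K}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\pre}[1]{\|#1\|_{\mathrm{pre}}}

\begin{document}

\title{Scheduling of EV Battery Swapping:\\ Eliminating All Fractional Assignments\\ under AC Power Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
You \emph{et al.} relax the joint problem of battery swapping and optimal power flow, and bound by $N_w(N_w-1)/2$ the number of electric vehicles (EVs) that are split among the $N_w$ stations. A classical argument lowers this to $N_w-1$, which is tight. In this paper we show that the number drops to zero once the grid has a small headroom that does not depend on the number of stations or EVs. If the cone relaxation is exact and two explicit loading conditions hold, all EVs can be assigned so that every AC line flow changes by at most $\kappa r+O(r^2)$ and the cost rises by $O(r^2)$. Here $r$ is the charging rate of one battery, $\kappa=\min\{1+\beta,O(\log(2+\beta))\}$, and $\beta$ measures the voltage drops summed over the feeder. The factor $1+\beta$ is attained by one minimum-cost flow computation. We also prove that any headroom below one battery can leave a number of split EVs linear in $N_w$, that the order of the cost bound is optimal, and that line losses force $\kappa=\Omega(\sqrt{\log\beta})$.
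\end{abstract}

\section{Introduction}

\subsection{Motivation}

You \emph{et al.} \cite{you1,you2} study how to direct EVs to battery swapping stations on a radial feeder. Each returned battery adds a load $r$ at its station, so the assignment has to be chosen together with an optimal power flow (OPF). The distributed algorithms of \cite{you2} solve a convex relaxation in which an EV may be split among several stations. Such an EV is called \emph{critical}. The main theorem of \cite{you2} bounds the number of critical EVs by $N_w(N_w-1)/2$, and this is offered as evidence that discretization does little harm.

A count cannot settle that question, for two reasons. First, the best possible count is $N_w-1$, so it allows an error that grows linearly with the number of stations. The rule suggested in \cite{you2}, which keeps the largest entry of each EV, can indeed make an error of that order. Second, a count does not say whether the discretized loads admit an AC power flow within the operating limits.

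We therefore ask how much spare capacity removes the critical EVs altogether. Theorem~\ref{th:main} shows that, to first order in $r$, the load of $1+\beta$ batteries suffices, where $\beta$ is an electrical parameter of the feeder. On a single trunk with a small voltage drop this is little more than one battery, however many stations the trunk supplies. On a heavily branched feeder $\beta$ is large, and we show that $O(\log\beta)$ batteries suffice. Theorem~\ref{th:lower} gives converses. In particular the threshold is exactly one battery on lossless feeders, whereas no absolute constant works in the AC model.

\subsection{Literature}

The count $N_w-1$ follows from the structure of the vertices of a transportation polytope, as in Lenstra \emph{et al.} \cite{lst}. Related counts come from the Shapley--Folkman lemma \cite{ae,bt}. Bonnans \emph{et al.} \cite{bonnans} obtain second-order gaps for smooth aggregative costs without coupling constraints. For linear coupling constraints, Vujanic \emph{et al.} \cite{vuj} guarantee feasibility by tightening each constraint by a rank times the range of one agent, which here can amount to order $N_w$ batteries. Falsone \emph{et al.} \cite{fal} choose the tightening adaptively. Khonji \emph{et al.} \cite{kce} approximate radial AC OPF with discrete demands that may be dropped, whereas every EV must be served here.

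The closest results concern rounding. Knuth \cite{knuth} and Budish \emph{et al.} \cite{budish} preserve two nested families of sums to within one unit. This settles the lossless case, and our factor $1+\beta$ combines their rounding with a new estimate for the nonlinear equations. Losses attach unequal complex weights to the stations. For nonnegative scalar weights, B\'erczi \emph{et al.} \cite{blrt} round a fractional basis of a matroid on $n$ elements with prefix error $O(\log n)$, and conjecture a constant. Their method of iterated partial coloring, adapted in Lemma~\ref{le:halve}, gives $O(\log N_w)$ for a linearized feeder. We remove the dependence on $N_w$. Our lower bound uses complex weights and does not decide their conjecture.

Several other ideas are borrowed. Cutting alternating paths by a theorem of Hobby--Rice type \cite{hr} appears in \cite{grsz,hst}. What we add is to let the balancing constraints move with the solution, which keeps the errors created by the cuts from accumulating on one line. Rounding one binary digit at a time is due to Lov\'asz \emph{et al.} \cite{lsv}. Fixed-point arguments for power flow are well established \cite{bz}. Our lower bound for lossy feeders adapts the binary tree construction of Bansal \emph{et al.} \cite[Theorem 1.5]{bjmss} to the nearly parallel vectors that a feeder can produce.

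\vspace{0.1in}
Sec.~\ref{sec:model} recalls the model and Sec.~\ref{sec:sol} states the main result. Lower bounds follow in Sec.~\ref{sec:lower}, and Sec.~\ref{sec:end} lists what remains open. The Appendix proves Theorem~\ref{th:main}.

\section{Problem formulation}\label{sec:model}

We use the model of \cite{you2}. The feeder is a tree on the buses $\mathbb N=\{0,\dots,N\}$, rooted at the substation $0$. Line $j\ge1$ joins bus $j$ to its parent $i=i(j)$ and has impedance $z_j$. Let $\T_j$ consist of $j$ and its descendants, and let $\Pa_j$ be the set of lines between $0$ and $j$. Buses are numbered in depth-first order, so $\T_j$ and $\T_j\setminus\{j\}$ are intervals of integers. We write $y(\T):=\sum_{k\in\T}y_k$ for a vector $y$ and a set $\T$, and put $Z_j:=\sum_{k\in\Pa_j}|z_k|$.

There are $A$ EVs, and $N_w$ stations at the buses $\mathbb N_w\subseteq\mathbb N$. Station $j$ owns $M_j$ batteries, of which $m_j$ are charged. EV $a$ has range $\gamma_ac_a$ and is at distance $d_{aj}$ from station $j$. An assignment $u=(u_{aj})\ge0$ satisfies
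\begin{equation}\label{eq:assign}
\begin{gathered}
u_{aj}=0\ \text{ if } d_{aj}>\gamma_ac_a,\\
\sum_j u_{aj}=1,\qquad u_j:=\sum_a u_{aj}\le m_j .
\end{gathered}
\end{equation}
EV $a$ is critical if $u_{aj}<1$ for all $j$. We set $M_j=m_j=u_j=0$ at buses without a station.

With base load $s_j^b$ and generation $s_j^g=p_j^g+\mathbf iq_j^g$, the net load at bus $j\ge1$ is
\[
\sigma_j:=s_j^b-s_j^g+r(M_j-m_j+u_j).
\]
At the substation we omit $s_0^g$ from $\sigma_0$, and set $S_0:=s_0^g$ and $z_0=l_0=0$. The sending-end powers $S_j$, squared currents $l_j$ and squared voltages $v_j$ obey the \emph{DistFlow} equations \cite{bw}
\begin{subequations}\label{eq:df}
\begin{align}
S_j&=\sum_{k\in\T_j}(\sigma_k+z_kl_k), && j\ge0,\\
v_j&=v_i-2\re(z_j^HS_j)+|z_j|^2l_j, && j\ge1,\\
v_il_j&=|S_j|^2, && j\ge1,\label{eq:cone}
\end{align}
\end{subequations}
where $v_0$ is fixed and the superscript $H$ denotes conjugation. The operating limits are
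\begin{equation}\label{eq:lim}
\begin{gathered}
0<\underline v_j\le v_j\le\overline v_j,\qquad |S_j|\le\overline S_j\qquad(j\ge1),\\
\underline p_j^g\le p_j^g\le\overline p_j^g,\qquad
\underline q_j^g\le q_j^g\le\overline q_j^g\qquad(j\ge0).
\end{gathered}
\end{equation}

Let $x:=(s^g,v,l,S)$ and $g(u):=\alpha\sum_{a,j}d_{aj}u_{aj}$. The scheduling problem is
\begin{equation}\label{eq:P}
\begin{aligned}
\min_{x,u}\quad&F(x,u):=\sum_jf_j(p_j^g)+g(u)\\
\text{s.t.}\quad&\eqref{eq:assign},\ \eqref{eq:df},\ \eqref{eq:lim},\quad u\text{ binary}.
\end{aligned}
\end{equation}
The costs $f_j:\mathbb R\to\mathbb R$ are convex. We assume that $f_0$ has an $L$-Lipschitz derivative, as the quadratic costs in \cite{you2} do.

\section{Binary solutions}\label{sec:sol}

\subsection{Relaxation}

The \emph{relaxation} of \eqref{eq:P} drops integrality and replaces \eqref{eq:cone} by $v_il_j\ge|S_j|^2$. A feasible point of it is \emph{exact} if \eqref{eq:cone} holds. We first record the classical count.

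\begin{proposition}\label{pr:count}
If $(x,u)$ is optimal for the relaxation, then so is some $(x,u')$ with at most $N_w-1$ critical EVs.
\end{proposition}

Indeed, minimize $g$ over the assignments with the same station totals as $u$, and take an optimal vertex $u'$. Its support, a bipartite graph on EVs and stations, has no cycle, since one could perturb along a cycle in both directions. It thus has at most $A+N_w-1$ edges. Each EV uses at least one of them, and each critical EV at least two.

Theorem~1 of \cite{you2} must likewise be read as a statement about \emph{some} optimal solution. With zero impedances, equal distances, ample limits and generation only at the substation, every assignment is optimal, and all $A$ EVs can be critical.

\subsection{Discretization under AC power flow}

Fix an exact feasible point $(x,u)$. For each line $j$ define
\begin{gather*}
\zeta_j:=\frac{|z_j|}{\min_kv_k},\qquad
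W_j:=\sum_{k\in\T_j\setminus\{j\}}|z_k|l_k,\\
b_j:=2\zeta_j(|S_j|+W_j).
\end{gather*}
Thus $W_j$ is the apparent loss downstream of line $j$, and $b_j$ is essentially an upper estimate of the relative drop of $v$ across that line. Let $\epsilon:=\max_jb(\Pa_j)$. When $\epsilon<1$, put $\omega:=1/(1-\epsilon)$ and
\[
\beta:=\omega\sum_{j\ge1}b_j,\quad
H:=\omega\sum_{j\ge1}\zeta_j,\quad
h:=\omega\max_j\zeta(\Pa_j).
\]

\begin{theorem}\label{th:main}
Let $(x,u)$ be an exact feasible point of the relaxation with $\epsilon<1$. Let $\kappa$ be either of
\begin{align*}
\kappa_1&:=1+\beta,\\
\kappa_2&:=\omega\bigl(90+32\log_2\min\{1+\beta,N_w\}\bigr).
\end{align*}
Put $\rho:=16H\kappa^2r^2$ and $\Delta:=\kappa r+\rho$, and suppose $h\Delta\le1/64$. Then there is a binary assignment $\hat u$ that satisfies \eqref{eq:assign} and agrees with $u$ on every noncritical EV. For $\hat u$, the equations \eqref{eq:df} have a solution $\hat x$ with $\hat s_j^g=s_j^g$ for $j\ge1$, such that
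\begin{gather}
|\hat S_j-S_j|\le\Delta,\quad|\hat v_j-v_j|\le2\Delta Z_j,\quad j\in\mathbb N,\label{eq:dev}\\
F(\hat x,\hat u)\le F(x,u)+|f_0'(p_0^g)|\,\rho+\tfrac L2\Delta^2.\label{eq:cost}
\end{gather}
For $\kappa=\kappa_1$, such a $\hat u$ is obtained from one minimum-cost flow problem.
\end{theorem}

The proof is in the Appendix.

\begin{remark}
\begin{enumerate}
\item The parameters $\epsilon,\beta,H,h$ depend only on the impedances and the power flow. Moreover, $\beta$ is at most $\omega\epsilon$ times the number of leaves. On a single trunk, $\kappa_1=1/(1-\epsilon)$.
\item The condition $\epsilon<1$ restricts each path separately, so $\beta$ may be arbitrarily large. The condition $h\Delta\le1/64$ says that the voltage changes allowed in \eqref{eq:dev} are at most $(1-\epsilon)/32$ times $\min_kv_k$. No assumption is made on flow directions or on the angles of the impedances.
\item The two rules suggested in \cite{you2} have no such guarantee. Take a lossless trunk with $N_w=2A$ stations. Let EV $a$ put weight $1/3$ on the $a$th station and $2/3$ on the $(A+a)$th. Keeping the largest entries raises the flow on the middle line by $N_wr/6$. Independent sampling gives that flow a standard deviation of $\sqrt{N_w}\,r/3$. Theorem~\ref{th:main} gives $\Delta=r$.
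\end{enumerate}
\end{remark}

\subsection{Feasible schedules via headroom}

Say that $x$ has \emph{headroom} $\theta$ if, for all $j\ge1$,
\[
|S_j|\le\overline S_j-\theta,\qquad
\underline v_j+2\theta Z_j\le v_j\le\overline v_j-2\theta Z_j,
\]
and $p_0^g,q_0^g$ lie at least $\theta$ inside their limits. Let $F^*(\theta)$ be the optimal value of the relaxation with this requirement added. Since $F^*(0)$ is a lower bound for \eqref{eq:P}, Theorem~\ref{th:main} has the following consequence.

\begin{corollary}\label{co:feas}
Suppose $(x,u)$ attains $F^*(\theta)$ and satisfies the hypotheses of Theorem~\ref{th:main} with $\Delta\le\theta$. Then $(\hat x,\hat u)$ is feasible for \eqref{eq:P}, and its cost exceeds the global optimum by at most
\[
F^*(\theta)-F^*(0)+|f_0'(p_0^g)|\,\rho+\tfrac L2\Delta^2 .
\]
\end{corollary}

The difference $F^*(\theta)-F^*(0)$ vanishes if some relaxed optimum already has headroom $\theta$. Otherwise it is $O(\theta)$ as long as some fixed headroom $\theta_0\ge\theta$ is feasible, because convexity of $F^*$ bounds it by $(\theta/\theta_0)(F^*(\theta_0)-F^*(0))$.

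\begin{remark}
Headroom changes only the local constraint set of the utility company, so both distributed algorithms of \cite{you2} still apply. For $\kappa_1$, one further message completes the schedule. The utility sends a marginal price for each station, given in \eqref{eq:lin}, and the nested sets $\T_j\cap\mathbb N_w$. The station operator then solves a flow problem on the critical EVs, whose distances it must know. Impedances and base loads are not sent.
\end{remark}

\section{Lower bounds}\label{sec:lower}

We examine the sharpness of Theorem~\ref{th:main} on three families of instances.

\begin{theorem}\label{th:lower}
\begin{enumerate}
\item[(a)] For every $N_w$ and $0\le\tau<1$ there is an instance with an exact relaxed optimum that has $\beta=H=0$ and headroom $\tau r$, in which every feasible point of the relaxation has $\lceil(1-\tau)N_w\rceil-1$ critical EVs.
\item[(b)] Let $0<\eta\le1/10$ and let $K\ge1$ be an integer. For all sufficiently small $r$ there is an instance in which \eqref{eq:P} is infeasible, although an exact relaxed optimum satisfies the hypotheses of Theorem~\ref{th:main}, has headroom $Kr$, and has
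\[
\epsilon\le4\eta,\qquad 1+\beta\le1+N_w\le2^{19K^2/\eta}.
\]
\item[(c)] For every even $N_w$ and all sufficiently small $r$ there is an instance with ample limits in which the optimum of \eqref{eq:P} exceeds $F^*(0)$ by at least $N_wr^2/4$, while the excess allowed by \eqref{eq:cost} is $(16+o(1))N_wr^2$ as $r\to0$.
\end{enumerate}
\end{theorem}

Part (a) with $\tau=0$ shows that Proposition~\ref{pr:count} is tight, and with $\tau$ near $1$ it shows that the constant $1$ in $\kappa_1$ is optimal. Part (b) shows that $\kappa$ must be allowed to grow at least as fast as $\sqrt{(\eta/19)\log_2(1+\beta)}$.

In all three constructions $v_0=1$, $M_j=m_j=1$ at the stations, and only the substation has controllable generation, with $f_0(p)=p$. All distances within range are equal, so $g$ is constant. Unless stated otherwise, all stations are in range, base loads vanish and limits are ample.

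\vspace{0.05in}\noindent
\textbf{Less than one battery (proof of (a))}: Join each station to the substation by a line of zero impedance. Take $A=\lceil(1-\tau)N_w\rceil-1$ and $\overline S_j=(A/N_w+\tau)r<r$. The cost is constant, and the uniform assignment gives an exact point with headroom $\tau r$. Every feasible point has $u_j<1$ for all $j$, so all its EVs are critical. \hfill$\blacksquare$

\vspace{0.05in}\noindent
\textbf{Effect of losses (proof of (b))}: Consider first a \emph{lateral}, by which we mean a line of impedance $\mathbf i$ from a bus with $v=1$ to a real load $p\in(0,1/2)$. By \eqref{eq:df} it draws $S=p+\mathbf il$, where $l=p^2+l^2$, and its far end has $v=1-l$. We impose the limit $v\ge3/4$ there. This excludes the larger root, so
\[
l=\phi(p):=\tfrac12\bigl(1-\sqrt{1-4p^2}\bigr).
\]
If $2p=\sin\vartheta$ with $0<\vartheta<\pi/2$, then $\phi'(p)=\tan\vartheta$ and $|S|=\sqrt l=\sin(\vartheta/2)\le\phi'(p)/2$.

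Let $n:=\lceil18K^2/\eta\rceil$. The EVs are the words $a$ over $\{-1,+1\}$ of length less than $n$, viewed as the nodes of a binary tree. EV $a$ can reach only two stations of its own, $a^{\rm in}$ and $a^{\rm out}$. List the stations in the order in which a depth-first traversal enters and leaves the words. Build a trunk of zero-impedance lines of capacity $Kr$, with one bus for each station in this order, the first being farthest from the substation. Attach each station to its trunk bus by a lateral.

Let $X(a)$ be the sum of the letters of $a$, truncated to $[-2K,2K]$, and define $p_a$ by
\[
\phi'(p_a)=\eta\Bigl(2+\frac{X(a)}{2K}\Bigr)\in[\eta,3\eta].
\]
Both stations of $a$ have base load $p_a-r/2$. Each of their trunk buses has the fixed injection $p_a+\mathbf i\phi(p_a)$.

There are no real losses, so all feasible points have the same cost. Splitting each EV equally gives an exact optimum with no flow on the trunk, and hence with headroom $Kr$ for small $r$. On each lateral $|S|\le3\eta/2$ and $v\ge0.97$. Therefore $\epsilon\le4\eta$ and $\beta\le N_w\epsilon/(1-\epsilon)\le N_w$. Also $1+N_w\le2^{n+1}\le2^{19K^2/\eta}$. This power flow does not depend on $r$, so $h\Delta\le1/64$ for small $r$.

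Suppose a binary assignment were feasible. Put $w_a=1$ if $a$ goes to $a^{\rm in}$, and $w_a=-1$ otherwise. Let $a_0$ be the empty word, and obtain $a_{t+1}$ by appending $w_{a_t}$ to $a_t$. Let $X_t:=\sum_{k<t}w_{a_k}$. For $t<n$, consider the trunk line that enters the trunk bus of $a_t^{\rm in}$. It supplies only the first station of each of $a_0,\dots,a_t$, and both or neither of the stations of every other EV. Its real flow is thus $rX_{t+1}/2$. Hence $|X_t|\le2K$ for all $t\le n$, and no truncation occurs along these words.

By Taylor expansion, with $K$ and $\eta$ fixed, the reactive flow on this line for $t=n-1$ is
\[
\frac r2\sum_{t<n}w_{a_t}\phi'(p_{a_t})+O(r^2).
\]
Since $X_{t+1}^2=X_t^2+2w_{a_t}X_t+1$, the sum equals
\[
\eta\Bigl(2X_n+\frac{X_n^2-n}{4K}\Bigr)\le5\eta K-\frac{\eta n}{4K}\le-4K.
\]
The reactive flow is at most $-2Kr+O(r^2)$, uniformly over the finitely many assignments. For small $r$ this violates the capacity $Kr$. \hfill$\blacksquare$

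\vspace{0.05in}\noindent
\textbf{Suboptimality (proof of (c))}: Join each of $N_w=2A$ stations to the substation by a line of impedance $1$. In the relaxation, a line with load $p$ draws a real power $P\ge p+P^2$. Hence $P\ge\varphi(p):=(1-\sqrt{1-4p})/2$, and equality gives an exact point. As $\varphi''\ge2$, the relaxed optimum has $u_j=1/2$ and cost $2A\varphi(r/2)$. A binary assignment costs at least $A\varphi(r)$, which is larger by at least $Ar^2/2=N_wr^2/4$. Finally $L=0$, and $\kappa_1\to1$ and $H\to N_w$ as $r\to0$. \hfill$\blacksquare$

\section{Concluding remarks}\label{sec:end}

Without headroom, $N_w-1$ critical EVs may be unavoidable. With a headroom determined by the feeder and the charging rate, none is needed, and the discretization adds a cost of second order in $r$ under the full AC equations. Two questions remain. For large $\beta$, the worst-case headroom has only been located between the orders $\sqrt{\log\beta}$ and $\log\beta$. Also, the bound $O(\log\beta)$ rests on the Borsuk--Ulam theorem and has large constants, and we do not know an efficient algorithm that attains it. For moderate $\beta$, the flow computation with factor $1+\beta$ is the one to use.

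\appendices
\section{Proof of Theorem \ref{th:main}}

We first reduce the AC equations to a linear map $G$, then construct roundings that have a small image under $G$, and finally combine the two. Three standard facts are used: flow polytopes with integer bounds are integral; Brouwer's fixed-point theorem; and the Borsuk--Ulam theorem, by which a continuous odd map from the $d$-sphere to $\mathbb R^d$ has a zero.

\subsection{Response of the feeder}

For a change $y\in\mathbb R^{N+1}$ of the loads and a change $\xi\in\mathbb C^{N+1}$ of the losses $z_jl_j$, define
\begin{gather*}
\delta_j:=(y+\xi)(\T_j),\qquad\delta_j':=\delta_j-\xi_j,\\
\nu_j:=-\sum_{k\in\Pa_j}\re\bigl(z_k^H(\delta_k+\delta_k')\bigr).
\end{gather*}
By the first two equations of \eqref{eq:df}, $\delta_j$ and $\nu_j$ are the resulting changes of $S_j$ and $v_j$. Linearizing \eqref{eq:cone} leads to the real-linear map $J$ with $J_0:=0$ and
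\[
J_j(y,\xi):=\frac{z_j}{v_i}\bigl(2\re(S_j^H\delta_j)-l_j\nu_i\bigr),\qquad j\ge1.
\]

\begin{lemma}\label{le:lin}
We have $\|J(0,\xi)\|_1\le\epsilon\|\xi\|_1$. The equation $\xi=J(y,\xi)$ has a unique solution $\xi=\Xi y$, which is linear in $y$. With $Gy:=y+\Xi y$,
\begin{equation}\label{eq:l1}
\|\Xi y\|_1\le\beta\max_j|y(\T_j)|,\qquad\|Gy\|_1\le\omega\|y\|_1.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Both $|\delta_j|$ and $|\delta_j'|$ are at most $D_j:=|y(\T_j)|+\sum_{k\in\T_j}|\xi_k|$. A line $j$ belongs to $\Pa_{i(k)}$ exactly when $k\in\T_j\setminus\{j\}$. Summing over lines,
\begin{align*}
\|J(y,\xi)\|_1&\le\sum_j2\zeta_j|S_j|D_j+\sum_k|z_k|l_k\sum_{j\in\Pa_{i(k)}}2\zeta_jD_j\\
&=\sum_jb_jD_j\le\sum_jb_j|y(\T_j)|+\epsilon\|\xi\|_1.
\end{align*}
So $\xi\mapsto J(y,\xi)$ is a contraction, and its fixed point satisfies $\|\Xi y\|_1\le\omega\sum_jb_j|y(\T_j)|$. This is at most $\beta\max_j|y(\T_j)|$, and also at most $\omega\epsilon\|y\|_1$. Finally $1+\omega\epsilon=\omega$.
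\end{IEEEproof}

Let $\|y\|_*$ be the largest of the numbers $|\delta_j|,|\delta_j'|$, $j\in\mathbb N$, when $\xi=\Xi y$.

\begin{lemma}\label{le:ac}
Suppose $\|y\|_*\le D$, $\rho=16HD^2$ and $h(D+\rho)\le1/64$. Then \eqref{eq:df} has a solution $\hat x$ for the loads $\sigma+y$ such that, for all $j$,
\[
|\hat S_j-S_j-(Gy)(\T_j)|\le\rho,\quad|\hat v_j-v_j|\le2(D+\rho)Z_j.
\]
\end{lemma}

\begin{IEEEproof}
Let $\xi=\Xi y+\chi$ with $\|\chi\|_1\le\rho$. Now $|\delta_j|$ and $|\delta_j'|$ are at most $D_j:=D+\sum_{k\in\T_j}|\chi_k|\le D+\rho$. Hence $|\nu_j|\le2(D+\rho)Z_j$ and
\begin{equation}\label{eq:nu}
|\nu_j|/v_j\le2\sum_{k\in\Pa_j}\zeta_kD_k\le1/32.
\end{equation}
For $j\ge1$ put $\hat l_j:=|S_j+\delta_j|^2/(v_i+\nu_i)$. Expanding and using \eqref{eq:cone} gives the identity
\begin{gather*}
z_j(\hat l_j-l_j)=J_j(y,\xi)+R_j,\\
R_j:=z_j\frac{|\delta_j-S_j\nu_i/v_i|^2}{v_i+\nu_i}.
\end{gather*}
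Set $R_0:=0$ and $E:=\sum_{j\ge1}\zeta_jD_j^2$. By \eqref{eq:nu},
\[
|R_j|\le\tfrac{32}{31}\Bigl(\sqrt{\zeta_j}\,D_j+\sqrt{|z_j|l_j}\,|\nu_i|/v_i\Bigr)^2.
\]
If $|z_j|l_j>0$, then $W_k>0$ for all $k\in\Pa_i$. Since $\sum_{k\in\Pa_i}\zeta_kW_k\le\epsilon/2$, the Cauchy--Schwarz inequality and \eqref{eq:nu} give
\[
(\nu_i/v_i)^2\le2\epsilon\sum_{k\in\Pa_i}\zeta_kD_k^2/W_k.
\]
Multiplying by $|z_j|l_j$ and summing over these $j$ yields $\sum_j|z_j|l_j(\nu_i/v_i)^2\le2\epsilon E$. By Minkowski's inequality,
\[
\|R\|_1\le\tfrac{32}{31}(1+\sqrt2)^2E\le7E.
\]
Next,
\[
\omega\sum_j\zeta_j\Bigl(\sum_{k\in\T_j}|\chi_k|\Bigr)^2
\le\rho\,\omega\sum_k|\chi_k|\,\zeta(\Pa_k)\le h\rho^2,
\]
so Minkowski's inequality also gives
\[
\sqrt{\omega E}\le D\sqrt H+\rho\sqrt h\le\bigl(\tfrac14+\tfrac18\bigr)\sqrt\rho.
\]
Thus $\|R\|_1\le\frac{63}{64}(1-\epsilon)\rho$. By Lemma~\ref{le:lin}, the continuous map $\chi\mapsto J(0,\chi)+R$ sends the ball $\|\chi\|_1\le\rho$ into itself, and so has a fixed point. There $\xi=J(y,\xi)+R$, that is, $\xi_0=0$ and $\xi_j=z_j(\hat l_j-l_j)$. Hence $\hat S=S+\delta$, $\hat v=v+\nu$ and $\hat l$ solve \eqref{eq:df}. Finally $\delta_j-(Gy)(\T_j)=\chi(\T_j)$.
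\end{IEEEproof}

\subsection{Rounding the assignment}

In this subsection $G$ is fixed, and $u$ is any nonnegative EV-by-station matrix with integer row sums. A station is \emph{fractional} if its column sum is not an integer. The \emph{graph} of $u$ is the bipartite graph formed by its noninteger entries.

Let $\K(u)$ be the set of matrices that have the row sums of $u$, and in which each entry and each column sum lies between the floor and the ceiling of its value in $u$. This is an integral flow polytope, and $u'\in\K(u)$ implies $\K(u')\subseteq\K(u)$. We write $G(u'-u)$ for $G$ applied to the vector of column sums of $u'-u$, and put
\[
\pre{\psi}:=\max_k|\psi_0+\dots+\psi_k|.
\]
A \emph{rounding of $u$ with error $c$} is a random integer point $\hat u\in\K(u)$ with mean $u$, every outcome of which satisfies $\pre{G(\hat u-u)}\le c$.

We identify $\psi\in\mathbb C^{N+1}$ with the step function equal to $\psi_k$ on $[k,k+1)$. The following observation is used twice.
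\begin{itemize}
\item[($*$)] Let $\tau_1,\dots,\tau_B$ divide $[0,N+1]$ into intervals on each of which $\int|\psi|\le c$. If $\int_0^{\tau_k}\psi=0$ for every $k$, then $\pre\psi\le c$.
\end{itemize}

\begin{lemma}\label{le:halve}
If $n\ge1$ and $u$ has at most $n$ fractional stations, then $u$ has a rounding with error $8\omega\log_2n$.
\end{lemma}

\begin{IEEEproof}
If no station is fractional, integrality of $\K(u)$ gives a rounding with error $0$. There cannot be exactly one fractional station. We proceed by induction and assume that there are exactly $n\ge2$.

Let $\mu_k:=\sum_j|(Ge_j)_k|$, where $j$ runs over the fractional stations and $e_j$ is the unit vector. Then $\|\mu\|_1\le\omega n$ by \eqref{eq:l1}, and $|G(u'-u)|\le\mu$ entrywise for all $u'\in\K(u)$. Choose $B:=\lfloor n/8\rfloor$ points $\tau_k$ that divide $\int\mu$ into $B+1$ equal parts, each at most $8\omega$. The matrices $u'\in\K(u)$ with $\int_0^{\tau_k}G(u'-u)=0$ for all $k$ form a polytope containing $u$. Pick a random vertex $u'$ of it with mean $u$. By ($*$), $\pre{G(u'-u)}\le8\omega$.

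Only $2B$ real equations were added, so the smallest face of $\K(u)$ containing $u'$ has dimension at most $2B$. In each component of the graph of $u'$ the entries sum to an integer, as one sees by summing over its EVs. A component with $c\ge1$ fractional stations therefore has $c\ge2$. Join one of them to each of the others by a path. Small alternating perturbations along these paths, of either sign, stay in $\K(u)$. They give $c-1\ge c/2$ directions whose effects on the column sums are independent. Summing over components, $u'$ has at most $4B\le n/2$ fractional stations. It has a rounding with error $8\omega\log_2(n/2)$, and composing the two steps proves the claim.
\end{IEEEproof}

The next lemma removes the dependence on the number of stations. Put
\[
\Gamma:=\omega\bigl(22+8\log_2(1+\beta)\bigr).
\]

\begin{lemma}\label{le:half}
If $2u$ is an integer matrix, then $u$ has a rounding with error $\Gamma$.
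\end{lemma}

\begin{IEEEproof}
The vertices of odd degree in the graph of $u$ are exactly the fractional stations. Let there be $2n$ of them. By Lemma~\ref{le:halve} we may assume $n\ge1$. As in any graph, the odd vertices can be paired by $n$ edge-disjoint paths. Pair them a second time in the order of the buses: the first with the second, the third with the fourth, and so on.

The two pairings together form disjoint cycles. Number the paths $p=1,\dots,n$ by going around these cycles, one cycle after another, and let $p^+$ be the successor of $p$ in its cycle. Name the ends of path $p$ as $j_p$ and $k_p$, so that the second pairing matches $k_p$ with $j_{p^+}$.

For $t\in[-1,1]^n$, obtain $u(t)\in\K(u)$ by adding $t_p/2$ and $-t_p/2$ alternately along each path $p$, starting at $j_p$. The column sums change by $\frac12\sum_pt_p(e_{j_p}-e_{k_p})=y'+y''$, where
\begin{align*}
y'&:=\tfrac12\sum_pt_p(e_{j_{p^+}}-e_{k_p}),\\
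y''&:=\tfrac12\sum_p(t_{p^+}-t_p)e_{j_{p^+}}.
\end{align*}
A prefix of the buses separates at most one pair of the second pairing. Hence $\pre{y'}\le1/2$, and $|y'(\T_j)|\le1$ for all $j$. In each cycle the closing difference $|t_{p^+}-t_p|$ is at most the sum of the others, so $\|y''\|_1\le V(t):=\sum_{p<n}|t_{p+1}-t_p|$. Put $\psi:=\Xi y'+Gy''$, which is linear in $t$. By \eqref{eq:l1},
\begin{equation}\label{eq:psi}
G(u(t)-u)=y'+\psi,\qquad\|\psi\|_1\le\beta+\omega V(t).
\end{equation}

Let $B:=\lfloor\beta\rfloor+1$, and let $\lambda$ range over the $2B$-sphere $\{\lambda\in\mathbb R^{2B+1}:\|\lambda\|_1=1\}$. Divide $[0,n]$ into consecutive intervals of lengths $n|\lambda_k|$, and let $\Phi$ equal the sign of $\lambda_k$ on the $k$th interval. Define $t_p(\lambda):=\int_{p-1}^p\Phi$. The map $\lambda\mapsto t$ is continuous and odd. As $\Phi$ has at most $2B$ jumps, each of size $2$, at most $2B$ coordinates of $t$ differ from $\pm1$, and
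\[
V(t)\le\int_0^{n-1}|\Phi(s+1)-\Phi(s)|\,ds\le4B.
\]

We now choose the division points as functions of $\lambda$. Let $\tau_1(\lambda)<\dots<\tau_B(\lambda)$ divide $[0,N+1]$ into $B+1$ intervals of equal mass for the density $|\psi|+1/(N+1)$. This density is continuous in $\lambda$, bounded away from zero, and unchanged when $\lambda$ is replaced by $-\lambda$. So each $\tau_k$ is continuous and even, and the map
\[
\lambda\mapsto\Bigl(\int_0^{\tau_k(\lambda)}\psi\Bigr)_{k=1}^B\in\mathbb C^B\cong\mathbb R^{2B}
\]
is continuous and odd. By the Borsuk--Ulam theorem it has a zero. Fix the corresponding $t$. Then ($*$) and \eqref{eq:psi} give
\[
\pre\psi\le\frac{\beta+4\omega B+1}{B+1}\le1+4\omega,
\]
and therefore $\pre{G(u(\pm t)-u)}\le6\omega$.

Choose $u(t)$ or $u(-t)$ with equal probability, so that the mean is $u$. Both ends of a path with $t_p=\pm1$ now have integer column sums. At most $4B\le4(1+\beta)$ fractional stations remain. Lemma~\ref{le:halve} completes the rounding with a further error of $16\omega+8\omega\log_2(1+\beta)$.
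\end{IEEEproof}

\begin{lemma}\label{le:all}
Every $u$ has a rounding with error $2\Gamma$.
\end{lemma}

\begin{IEEEproof}
Suppose first that $2^ku$ is an integer matrix, and use induction on $k$. The case $k=0$ is trivial. For $k\ge1$, the matrix $2u$ has a rounding $w$ with error $2\Gamma$. Then $w/2$ lies in $\K(u)$, has mean $u$, and satisfies $\pre{G(w/2-u)}\le\Gamma$. Rounding $w/2$ by Lemma~\ref{le:half} adds at most $\Gamma$.

A general $u$ is a limit of convex combinations of the vertices of $\K(u)$ with dyadic coefficients. Their roundings are distributions on the finite set of integer points of $\K(u)$, so a subsequence converges. The limit has mean $u$. Each point in its support lies in the supports of all late terms of the subsequence, and so satisfies the error bound by continuity.
\end{IEEEproof}

\subsection{Completion of the proof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
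Let $u$ again be the given assignment. An integer point $\hat u\in\K(u)$ is binary, keeps every integer entry of $u$, and has $\hat u_j\le\lceil u_j\rceil\le m_j$. So it satisfies \eqref{eq:assign} and agrees with $u$ on the noncritical EVs. Write $y_j:=\hat u_j-u_j$, and define
\begin{equation}\label{eq:lin}
\begin{gathered}
\pi_j:=rf_0'(p_0^g)\re\bigl((Ge_j)(\mathbb N)\bigr),\\
\Lambda(u'):=g(u')+\sum_j\pi_ju'_j.
\end{gathered}
\end{equation}
We claim that $\hat u$ can be chosen with
\begin{equation}\label{eq:claim}
\|y\|_*\le\kappa,\qquad\Lambda(\hat u)\le\Lambda(u).
\end{equation}

For $\kappa_1$, send one unit of flow from each EV to the stations, from each station to its bus, and from there along the tree to bus $0$. The assignment $u$ defines such a flow, with arc values $u_{aj}$, $u_j$ and $\sum_{k\in\T_j}u_k$. Restrict each arc to lie between the floor and the ceiling of this value, and let $\hat u$ be an integer flow that minimizes $\Lambda$. Then $\Lambda(\hat u)\le\Lambda(u)$ and $|y(\T_j)|\le1$ for all $j$. By \eqref{eq:l1}, $\|y\|_*\le1+\|\Xi y\|_1\le1+\beta$.

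For $\kappa_2$, take the better of the roundings in Lemmas~\ref{le:halve} and~\ref{le:all}. Its error is $c:=\min\{8\omega\log_2N_w,2\Gamma\}$. Since its mean is $u$ and $\Lambda$ is linear, some outcome has $\Lambda(\hat u)\le\Lambda(u)$. For $\xi=\Xi y$ we have
\[
\delta_j=(Gy)(\T_j),\qquad\delta_j'=y_j+(Gy)(\T_j\setminus\{j\}).
\]
Both sets are intervals and $|y_j|\le1$, so $\|y\|_*\le1+2c\le\kappa_2$. This proves \eqref{eq:claim}.

With the generation at buses $j\ge1$ held fixed, the loads change by $ry$. Lemma~\ref{le:ac} with $D=\kappa r$ yields a solution $\hat x$ of \eqref{eq:df} that satisfies \eqref{eq:dev}. As $f_0'$ is $L$-Lipschitz,
\begin{align*}
&F(\hat x,\hat u)-F(x,u)\\
&\quad\le g(\hat u)-g(u)+f_0'(p_0^g)\re(\hat S_0-S_0)+\tfrac L2\Delta^2\\
&\quad\le\Lambda(\hat u)-\Lambda(u)+|f_0'(p_0^g)|\,\rho+\tfrac L2\Delta^2.
\end{align*}
Together with \eqref{eq:claim}, this gives \eqref{eq:cost}.
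\end{IEEEproof}

\end{document}
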